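# Geometric Convergence of the Support Reduction Algorithm with a Local Selection Rule in Spline Mixture Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Groeneboom, Jongbloed and Wellner proved that the support reduction algorithm converges, without giving a rate. We consider mixtures of the kernels $(x-\theta)_+^{m-1}$ on an interval, and criteria with two-sided quadratic bounds in an $L^2$ norm for which B-splines are locally stable. We change the rule for choosing the new support point. The error relative to any measure with $s$ support points then decreases like $e^{-ck/s}$ in $k$ iterations. The error relative to a minimizer of mass $M$ is $O(M^2k^{-2m})$. No non-degeneracy condition is needed, and both the dependence on $s$ and the exponent $2m$ are optimal. In convex regression with equidistant design, $c$ is an absolute constant. In the same model the original rule can need of order $n^{1/4}$ iterations for $n$ observations, even if the solution has one kink.

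*Key words:* active set, B-spline, convex regression, oracle inequality, total positivity

## 1. Introduction

Many non-parametric estimators minimize a convex criterion over a cone of mixing measures. The number of candidate support points is infinite or grows with the sample size, but the estimator typically uses few of them. One would like the number of iterations needed to compute it to depend only on this last number.

The *support reduction* (SR) algorithm of Groeneboom *et al.* (2008) was designed for such problems. An iteration adds one point $\theta^*$ to the support of the current measure $\mu^{(k)}$, and then alternates unrestricted minimizations of the criterion $\psi$ with deletions of support points. Let $D_\theta(\psi)$ be the derivative of $\psi$ in the direction of the Dirac measure at $\theta$. Theorem 1 of that paper states, under differentiability and curvature conditions, that $\psi(\mu^{(k)})$ decreases to the minimum if

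$$[D_{\theta^*}(\psi)](\mu^{(k)})\le \tfrac12\inf_{\theta}[D_\theta(\psi)](\mu^{(k)}). \tag{1}$$

The authors expect the algorithm to be efficient when the solution is sparse, but their theorem gives no rate.

Three kinds of rate are known for closely related methods. Conditional gradient methods over measures and the algorithm of Wolfe (1976) have error $O(1/k)$ (Bredies & Pikkarainen, 2013; Chakrabarty *et al.*, 2014). For a finite parameter set there are geometric rates, with constants that depend on the geometry of the set of kernels (Lacoste-Julien & Jaggi, 2015; Locatello *et al.*, 2017). For a continuous parameter there are eventually geometric rates, which require a non-degenerate solution and have constants depending on it (Flinth *et al.*, 2021; Pieper & Walter, 2021; Bredies *et al.*, 2024; Hnatiuk & Walter, 2025).

More is known if the weights may have either sign and no point is ever deleted. Shalev-Shwartz *et al.* (2010) obtain bounds of the form $e^{-ck/s}$ under restricted strong convexity in the weights. For spline kernels the constant in that condition tends to zero as the grid is refined. The entropy bound of Siegel & Xu (2022) gives squared error $O(k^{-2m})$ for the orthogonal greedy algorithm with spline kernels of order $m$.

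In this paper, we prove both $e^{-ck/s}$ and $k^{-2m}$ for the SR algorithm, with its positive weights and its deletions. The bounds hold from the first iteration, and the constant $c$ depends only on $m$ and on the constants in two assumptions. As far as we know, no earlier geometric rate for this algorithm is uniform in the grid, the data and the location of the solution.

The result has two restrictions. It concerns one-dimensional models with a well-conditioned criterion, so it covers fewer models than the original theorem. Convex regression, least squares (LS) estimation of multiply monotone densities and some LS deconvolution problems are included. Also, (1) is replaced by a rule based on divided differences of the derivative function. We show that the uniform geometric rate is false under (1).

Several ingredients have precedents. Dümbgen *et al.* (2021) use localized kink functions in an active set algorithm, for numerical reasons. Charging deletions to earlier insertions is a device used by Chakrabarty *et al.* (2014) and Lacoste-Julien & Jaggi (2015). Sign-preserving decompositions go back to Rockafellar (1969). Deducing a contraction from a stable splitting into feasible directions is familiar from domain decomposition (Tai, 2003). Our main steps are the construction of such a splitting for splines with arbitrary knots, and a proof that a bounded number of SR iterations either achieves the predicted gain, up to a constant factor, or shrinks the support.

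Section 2 describes the algorithm and states the theorem. Section 3 treats three examples and compares the two selection rules. The proofs are in the Appendix.

## 2. Description of the algorithm and convergence

Fix an integer $m\ge1$ and a set $\Theta\subset(0,1)$, finite or infinite. Let $\mathcal M_+$ be the cone of finitely supported positive measures on $\Theta$. For a finitely supported signed measure $\mu$, put

$$f_\mu(x)=\int (x-\theta)_+^{m-1}\,d\mu(\theta),\qquad x\in[0,1],$$

where $(x-\theta)_+^0=1_{\{x\ge\theta\}}$. Let $\Pi$ be either $\{0\}$ or the space of polynomials of degree less than $m$.

For finite $A\subset\Theta$, let $V(A)$ be the space of functions $p+f_\mu$ with $p\in\Pi$ and $\mu$ a signed measure on $A$. Let $V$ be the union of these spaces. For $h=p+f_\mu$ we call $h[\theta]=\mu(\{\theta\})$ the *jump* of $h$ at $\theta$. The points with non-zero jump are the *knots* of $h$.

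Given $\Psi:V\to\mathbb R$, the problem is to

$$\text{minimize }\ \psi(\mu)=\min_{p\in\Pi}\Psi(p+f_\mu)\ \text{ over }\mu\in\mathcal M_+. \tag{2}$$

We assume throughout that $\psi$ is bounded below on $\mathcal M_+$. The function $p+f_\mu$ attaining the inner minimum is the *fit* of $\mu$. For example, convex regression corresponds to $m=2$, with $\Pi$ the affine functions and $\Psi$ a sum of squares.

We use the B-spline basis of $V(A)$. Let $t_1\le t_2\le\cdots$ list the points of $A$, followed by $m$ copies of $1$, and preceded by $m$ copies of $0$ if $\Pi\ne\{0\}$. The normalized B-splines $N_i$ with knots $t_i,\dots,t_{i+m}$ form a basis of $V(A)$. Write $I_i=[t_i,t_{i+m}]$. The following facts are classical.

- **(F1)** $N_i\ge0$, $\sum_iN_i\le1$, and $N_i$ vanishes outside $I_i$. No point lies in more than $m+1$ of the $I_i$.
- **(F2)** For $t_l\in A$, the jump $N_i[t_l]$ has sign $(-1)^{l-i}$ if $t_l\in I_i$, and is zero otherwise.
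- **(F3)** If $A'\subset A$, the matrix that converts B-spline coefficients in $V(A')$ to B-spline coefficients in $V(A)$ has all its minors non-negative.

For (F1) see de Boor (1976). Fact (F2) is read off from the definition of $N_i$ as a divided difference. Fact (F3) holds because the matrix is a product of non-negative bidiagonal matrices (Boehm, 1980; see also Jia, 1983).

Let $P$ be a probability measure on $[0,1]$. Write $\|h\|_\Omega^2=\int_\Omega h^2\,dP$ and $\|h\|=\|h\|_{[0,1]}$.

**Assumption R1**

There is a $K\ge1$ such that, for every finite $A\subset\Theta$, every $h=\sum_ic_iN_i\in V(A)$ and every $i$, we have $P(I_i)>0$ and

$$|c_i|\,P(I_i)\le K\int_{I_i}|h|\,dP. \tag{3}$$

**Assumption R2**

There are constants $0<a\le b$ and linear functionals $L_f$ on $V$ such that

$$\tfrac a2\|h\|^2\le\Psi(f+h)-\Psi(f)+L_f(h)\le\tfrac b2\|h\|^2\qquad\text{for all }f,h\in V. \tag{4}$$

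We write $\kappa=b/a$. For Lebesgue measure, R1 holds for every $\Theta$ with $K$ depending only on $m$. This is the local stability theorem for B-splines (de Boor, 1976). Neither assumption restricts the linear part of $\Psi$, which is where the observations enter an LS density criterion and the responses enter a regression criterion.

Call $\mu\in\mathcal M_+$, with support $S$ and fit $f$, *stationary* if $f$ minimizes $\Psi$ over $V(S)$. The zero measure is stationary. For stationary $\mu$, put

$$H(\theta)=L_f\big((\cdot-\theta)_+^{m-1}\big)=-[D_\theta(\psi)](\mu).$$

Since $L_f$ vanishes on $V(S)$,

$$L_f(h)=\sum_{\theta\notin S}h[\theta]H(\theta),\qquad h\in V. \tag{5}$$

An *SR iteration* with a point $\theta^*$ satisfying $H(\theta^*)>0$ consists of steps 3 and 4 of Groeneboom *et al.* (2008). Put $A=S\cup\{\theta^*\}$. Move from $f$ towards the minimizer of $\Psi$ over $V(A)$, for as long as all jumps stay non-negative. If the minimizer is not reached, delete from $A$ the points whose jump has become zero, and repeat from the function reached. The result is a new stationary measure. We do not assume that it minimizes $\psi$ over all positive measures on $S\cup\{\theta^*\}$.

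We now describe the choice of $\theta^*$. Put

$$q=\lfloor m/2\rfloor+1,\qquad w=2qm.$$

For $\theta\in\Theta\setminus S$, the *window* $\Omega(\theta)$ is the closed interval from the $w$th point of $S$ to the left of $\theta$ to the $w$th point of $S$ to its right. If there are fewer than $w$ points on a side, the window extends to $0$ or $1$. For $B\subset\Theta\setminus S$, let

$$\Omega(B)=\bigcup_{\theta\in B}\Omega(\theta),\qquad T(B)=(S\cup B)\cap\Omega(B).$$

A *trial function* is a $d\in V$ whose set $B$ of knots outside $S$ has between $1$ and $q$ elements, and which satisfies

$$\mu(\{\theta\})+d[\theta]\ge0\qquad\text{for all }\theta\in T(B). \tag{6}$$

Its *score* is

$$Q(d)=\sum_{\theta\in B}d[\theta]H(\theta)-\tfrac b2\|d\|^2_{\Omega(B)}. \tag{7}$$

A trial function is *elementary* if it is a multiple of a single B-spline, from the basis of any $V(A)$. When that B-spline has all its knots in $\Theta$, the sum in (7) is a multiple of an $m$th divided difference of $H$. Let $Q^*$ be the supremum of zero and the scores of all elementary trial functions. The first lemma shows that $Q^*$ controls the error.

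**Lemma 1**

*Let R1 and R2 hold, and let $\mu$ be stationary. Then $Q^*<\infty$. For every $\nu\in\mathcal M_+$ with at most $s$ support points,*

$$\psi(\mu)-\psi(\nu)\le C_1\kappa K^4\,s\,Q^*,\qquad C_1=32(m+1)^4(2w+1).$$

In particular, $\mu$ solves (2) if $Q^*=0$. This suggests the following algorithm.

**The support reduction algorithm with local selection**

*Step 1:* set $k=0$ and $\mu^{(0)}=0$.

*Step 2:* let $S=\operatorname{supp}(\mu^{(k)})$. If $Q^*=0$, STOP. Otherwise choose a trial function $d$, elementary or not, with $Q(d)\ge Q^*/2$. Set $T=T(B)$, where $B$ is its set of knots outside $S$.

*Step 3:* choose any $\theta^*\in T$ with $[D_{\theta^*}(\psi)](\mu^{(k)})<0$. If there is none, go to Step 2.

*Step 4:* obtain $\mu^{(k+1)}$ by an SR iteration with $\theta^*$, and set $k\leftarrow k+1$.

*Step 5:* if $\mu^{(k)}$ has fewer than $|S|$ support points, go to Step 2. Otherwise go to Step 3.

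The trial function serves only to determine $T$. Thus $k$ counts ordinary SR iterations, each adding one point. Every deletion is preceded by an insertion, so $k$ iterations involve at most $2k$ unrestricted minimizations. If the algorithm stops, we keep the sequence constant from then on.

The iterations between two visits to Step 2 form a *round*. A round is *productive* if it ends in Step 3.

**Lemma 2**

*Let R1 and R2 hold. Every round has at least one and at most $k_0=(q+1)\{q(2w+1)+1\}^q$ iterations. A productive round with trial function $d$ decreases $\psi$ by at least $Q(d)/(C_2\kappa K^2)$, where $C_2=9(m+1)k_0$.*

The two lemmas lead to the main result.

**Theorem 1**

*Suppose that $\psi$ in (2) is bounded below on $\mathcal M_+$ and that R1 and R2 hold. Let $\mu^{(k)}$ be generated by the SR algorithm with local selection. There are positive constants $c_m$ and $C_m$, depending only on $m$, such that the following hold for all $k\ge1$.*

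*(i) For every $s\ge1$ and every $\nu\in\mathcal M_+$ with at most $s$ support points,*

$$\psi(\mu^{(k)})-\psi(\nu)\le2\exp\Big(-\frac{c_m\,k}{\kappa^2K^6\,s}\Big)\,\{\psi(0)-\psi(\nu)\}_+. \tag{8}$$

*In particular, $\psi(\mu^{(k)})\downarrow\inf_{\mathcal M_+}\psi$.*

*(ii) If $\hat\mu\in\mathcal M_+$ minimizes $\psi$ and has total mass $M$, then, whatever its number of support points,*

$$\psi(\mu^{(k)})-\psi(\hat\mu)\le C_m\,bM^2\Big(\frac{\kappa^2K^6}{k}\Big)^{2m}. \tag{9}$$

*Remark 1.* The algorithm does not use $s$, $M$, $a$ or $K$. The support points of $\nu$ and $\hat\mu$ may be arbitrarily close, and their weights arbitrarily small. The derivative function at $\hat\mu$ may vanish on whole intervals.

The measure $\mu^{(k)}$ has at most $k$ support points. The next proposition therefore shows that no selection rule can improve the exponent in (9) or the dependence on $s$ in (8).

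**Proposition 1**

*Let $P$ be Lebesgue measure, $\Pi=\{0\}$ and $\Psi(f)=\frac12\|f-f_{\hat\mu}\|^2$.*

*(i) Let $\Theta=(0,1)$. For each $k\ge1$ there is a probability measure $\hat\mu\in\mathcal M_+$ such that $\psi(\mu)-\psi(\hat\mu)\ge c'_mk^{-2m}$ for every $\mu$ with at most $k$ support points. Here $c'_m>0$ depends only on $m$.*

*(ii) For each $s\ge1$ there are $\Theta$ and $\hat\mu$, with $s$ support points, such that $\psi(\mu)-\psi(\hat\mu)\ge\frac14\{\psi(0)-\psi(\hat\mu)\}$ for every $\mu$ with at most $s/2$ support points.*

## 3. Examples

### Convex regression

Let $(x_i,y_i)$, $1\le i\le n$, be data with $0=x_1<\dots<x_n=1$. Take $m=2$ and $\Theta=\{x_2,\dots,x_{n-1}\}$. Let $\Pi$ be the affine functions, let $P$ be the empirical measure of the design, and put

$$\Psi(f)=\frac1{2n}\sum_{i=1}^n\{y_i-f(x_i)\}^2 .$$

This is the regression problem of Groeneboom *et al.* (2008), except that we fit the affine part freely instead of representing it by extra kernels. Assumption R2 holds with $a=b=1$.

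To check R1, suppose that for every closed interval $J$ between two design points, each of its two closed outer quarters has $P$-measure at least $\eta P(J)$. An affine function $h$ satisfies $|h|\ge\frac12\max_J|h|$ on one of these quarters. Hence $P(J)\max_J|h|\le(2/\eta)\int_J|h|\,dP$. Now $c_i=h(t_{i+1})$, and $I_i$ consists of at most two intervals with endpoint $t_{i+1}$ on which $h$ is affine. So R1 holds with $K=4/\eta$.

We can always take $\eta=1/n$. If $r$ is the ratio of the largest to the smallest spacing, we can also take $\eta=1/(8r)$.

**Corollary 1**

*Suppose that the convex LS estimator has at most $s$ kinks, where $s\ge1$, and let $0<\epsilon\le1/2$. The SR algorithm with local selection reduces the initial error by a factor $\epsilon$ within*

$$C\min(r,n)^6\,s\log(1/\epsilon)$$

*iterations, where $C$ is an absolute constant. For an equidistant design it can be implemented so that this takes $O(ns\log(1/\epsilon))$ arithmetic operations in total, uniformly in the responses.*

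For equidistant designs the bound on the number of iterations is thus free of $n$. For arbitrary designs it is polynomial in $n$, however small the spacings are. The original rule admits no bound of the first kind.

**Proposition 2**

*For the equidistant design with $n\ge4$ points there are responses with the following properties. The minimizer $\hat\mu$ has one support point. Every sequence of SR iterations that starts at zero and obeys (1) satisfies*

$$\psi(\mu^{(k)})-\psi(\hat\mu)\ge(1-1/n)\{\psi(0)-\psi(\hat\mu)\}\qquad\text{for all }k\le n^{1/4}/18 .$$

This includes the exact choice of the most negative derivative.

### Multiply monotone densities

An $m$-monotone density is a mixture of the kernels $(\theta-x)_+^{m-1}$; see Balabdaoui & Wellner (2007). The case $m=2$ gives the convex decreasing densities. Restrict $\theta$ to a bounded interval containing the data. After scaling and reflection, the observations $X_i$ lie in $(0,1)$, and the LS criterion is

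$$\Psi(f)=\frac12\int_0^1f(x)^2\,dx-\frac1n\sum_{i=1}^nf(X_i),\qquad \Pi=\{0\}.$$

Take $P$ to be Lebesgue measure. Then $a=b=1$, and $K$ depends only on $m$. For $\mu\in\mathcal M_+$ the function $f_\mu$ is non-negative and non-decreasing, so $f_\mu(X_i)\le(1-X_i)^{-1/2}\|f_\mu\|$. Hence $\psi$ is bounded below. Theorem 1 applies with constants depending only on $m$, for every sample, and for every grid as well as for $\Theta=(0,1)$.

### Deconvolution

Let $\Theta\subset(0,1/2]$, $\Pi=\{0\}$, and let $P$ be Lebesgue measure. Let $\phi$ be a bounded density whose characteristic function has modulus between two positive multiples of $(1+|\omega|)^{-m}$. Examples are the exponential density ($m=1$) and the Laplace density ($m=2$). Consider

$$\Psi(f_\mu)=\frac12\int_{\mathbb R}(\phi*\mu)^2\,dx-\frac1n\sum_{i=1}^n(\phi*\mu)(X_i).$$

By Plancherel's theorem, the $L^2$ norm of $\phi*\mu$ is equivalent to the Sobolev norm $\|\mu\|_{H^{-m}(\mathbb R)}$. The latter is equivalent to $\|f_\mu\|$, as we now check.

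Let $\chi$ be smooth, equal to one on $[0,3/4]$ and zero near $1$. Taylor's formula gives $(m-1)!\int g\,d\mu=\pm\int_0^1f_\mu\,(\chi g)^{(m)}dx$, which yields one inequality. For the other, note that $\int_0^1f_\mu v\,dx=\int g\,d\mu$ with $g(\theta)=\int_0^1(x-\theta)_+^{m-1}v(x)\,dx$. After multiplication by a fixed cut-off equal to one on $[0,1]$, this $g$ has $H^m$ norm $O(\|v\|)$.

So R2 holds with $a$ and $b$ depending only on $\phi$. On $\mathcal M_+$ the linear term is $O(\mu(\Theta))=O(\|f_\mu\|)$, so $\psi$ is bounded below. Again the constants in theorem 1 depend neither on the sample nor on the grid.

## 4. Discussion

Under R1 and R2, the SR algorithm with local selection needs a number of iterations per digit of accuracy that is at most proportional to the number of support points of the solution. If this number is large, the algorithm still attains the best possible worst-case order $k^{-2m}$. This gives a precise form to the expectation that support reduction benefits from sparsity.

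Our constants are large and have not been optimized, and we make no claim about running times in practice. If $\Theta$ has $n$ points, Step 2 can be carried out by solving $O(n^q)$ quadratic programs of bounded size. The linear cost in corollary 1 uses the special form of that example.

The theorem does not cover multivariate parameters, the Gaussian kernel, or mixture log likelihoods, which do not satisfy (4). For these, the convergence theorem of Groeneboom *et al.* (2008) is not superseded.

## Appendix

Put $\Lambda=(m+1)K^2$. Let $h=\sum_ic_iN_i\in V(A)$, and let $J$ be a set of indices with $I_i\subset\Omega$ for all $i\in J$. By (F1), (3) and the Cauchy–Schwarz inequality,

$$\Big\|\sum_{i\in J}|c_i|N_i\Big\|^2\le\sum_{i\in J}c_i^2P(I_i)\le K^2\sum_{i\in J}\|h\|_{I_i}^2\le\Lambda\|h\|_\Omega^2. \tag{10}$$

By (3), $\|\cdot\|$ is a Euclidean norm on each $V(A)$. By (4), $\Psi$ has a unique minimizer there. Moreover, (4) implies that the gradient is Lipschitz (Nesterov, 2004, theorem 2.1.5):

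$$|L_f(h)-L_g(h)|\le b\,\|f-g\|\,\|h\|. \tag{11}$$

The proof of lemma 1 rests on the following splitting.

**Lemma 3**

*Under R1, every $h\in V$ is a finite sum $\sum_jd_j$ of multiples of B-splines, taken from possibly different bases, with two properties. For each $\theta$, every $d_j[\theta]$ is zero or has the same strict sign as $h[\theta]$. Furthermore,*

$$\Big\|\sum_j|d_j|\Big\|^2\le16(m+1)\Lambda^2\|h\|^2. \tag{12}$$

*Proof.* Let $A$ be the set of knots of $h$, and write $c_i(e)$ for the B-spline coefficients of $e\in V(A)$. Let $\mathcal C$ be the set of $e\in V(A)$ for which each coefficient $c_i(e)$ and each jump $e[\theta]$ is zero or has the same strict sign as for $h$. This is a pointed polyhedral cone containing $h$. So $h=\sum_re_r$, a finite sum in which each $e_r$ spans an extreme ray of $\mathcal C$. The coefficients do not cancel in this sum, and therefore

$$\sum_r|e_r|\le h^\#:=\sum_i|c_i(h)|N_i,\qquad\|h^\#\|^2\le\Lambda\|h\|^2, \tag{13}$$

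where the second inequality is (10).

Fix $e=e_r$, with knot set $A'$. Expand it in the basis of $V(A')$ as $e=\sum_{i=1}^\ell\alpha_iN_i'$. We claim that the numbers $(-1)^i\alpha_i$ are all non-negative or all non-positive. This is trivial for $\ell=1$, so let $\ell\ge2$.

Let $R$ consist of those rows of the matrix in (F3) for which $c_i(e)=0$. If the coefficient vector of $g\in V(A')$ lies in the kernel of $R$, then $e\pm\epsilon g\in\mathcal C$ for small $\epsilon$. By extremality, $g$ is a multiple of $e$. Hence the kernel of $R$ is spanned by $\alpha$, and $R$ has $\ell-1$ independent rows. By Cramer's rule, $\alpha_i$ is a fixed multiple of $(-1)^i$ times the minor of these rows that omits column $i$. The claim now follows from (F3).

By the claim and (F2), at any given point the non-zero jumps of the terms $\alpha_iN_i'$ have a common sign. This is the sign of the jump of $e$, and hence of $h$. We take the $d_j$ to be all these terms, for all $r$.

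It remains to prove (12). Put $\varphi=\sum_j|d_j|$. Let $\varphi^*(x)$ be the supremum of the $P$-averages of $\varphi$ over those support intervals of the $d_j$ that contain $x$, with $\varphi^*(x)=0$ if there are none. Every finite family of intervals has a subfamily with the same union that covers no point more than twice. So this maximal operator has weak type $(1,1)$ with constant $2$, and Marcinkiewicz interpolation gives $\|\varphi^*\|\le4\|\varphi\|$.

By (3), applied to $e$ in $V(A')$,

$$\int\varphi\,|\alpha_i|N_i'\,dP\le\frac K{P(I_i')}\int_{I_i'}|e|\,dP\int_{I_i'}\varphi\,dP\le K\int_{I_i'}|e|\,\varphi^*\,dP .$$

Summing over $i$ and $r$, and using (F1) and (13), we get

$$\|\varphi\|^2\le(m+1)K\int h^\#\varphi^*\,dP\le4(m+1)K\Lambda^{1/2}\|h\|\,\|\varphi\|.$$

This gives (12). ∎

### Proof of lemma 1

Let $f$ be the fit of $\mu$ and $L=L_f$. We first prove the inequality, and may assume that $G=\psi(\mu)-\psi(\nu)>0$. Let $h$ be the fit of $\nu$ minus $f$. By (4),

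$$G\le L(h)-\tfrac a2\|h\|^2. \tag{14}$$

Put $Y=\operatorname{supp}(\nu)\setminus S$, which is non-empty by (5) and (14). Put $\Omega=\Omega(Y)$, and write $h=\sum_jd_j$ as in lemma 3.

We next reduce the number of terms. Let $\Phi$ be the linear map that sends $d\in V(S\cup Y)$ to its restriction to $\Omega$, together with its jumps at the points of $\Omega$. It annihilates every basis element $N_i$ with $I_i\cap\Omega=\emptyset$. If $I_i$ meets a window, the right endpoint of the intersection belongs to $S\cup Y\cup\{1\}$. At most $(2w+1)s$ such points lie in $\Omega$. By (F1), the rank of $\Phi$ is therefore at most

$$\rho=(m+1)(2w+1)s .$$

Apply Carathéodory's theorem for cones to the vectors $\Phi(d_j)$, separately for the non-negative and for the non-positive functions $d_j$. This gives weights $\lambda_j\ge0$, at most $2\rho$ of them non-zero, that preserve the image under $\Phi$ of each of the two sums. Put $g_j=\lambda_jd_j$ and discard the zero terms. Then

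$$\sum_j|g_j|=\sum_j|d_j|\ \text{ on }\Omega,\qquad\sum_jg_j[\theta]=h[\theta]\ \text{ for }\theta\in\Omega. \tag{15}$$

By (5) and (15), $\sum_jL(g_j)=L(h)$. By (12) and (15), $\sum_j\|g_j\|_\Omega^2\le16(m+1)\Lambda^2\|h\|^2$. With $\tau=\{16(m+1)\Lambda^2\kappa\}^{-1}\le1$, inequality (14) yields

$$\sum_j\Big\{L(\tau g_j)-\tfrac b2\|\tau g_j\|_\Omega^2\Big\}\ge\tau\Big\{L(h)-\tfrac a2\|h\|^2\Big\}\ge\tau G .$$

So one of the functions $d=\tau g_j$ satisfies $L(d)-\frac b2\|d\|_\Omega^2\ge\tau G/(2\rho)$.

Let $B\subset Y$ be its set of knots outside $S$. This set is non-empty because $L(d)>0$. The jumps of $h$ on $Y$ are positive, so those of $d$ on $B$ are too. By (F2), a multiple of a B-spline has at most $q$ positive jumps. Hence $|B|\le q$.

For $\theta\in\Omega$, the sign property and (15) show that $d[\theta]$ lies between $0$ and $h[\theta]$. Since $h[\theta]\ge-\mu(\{\theta\})$, condition (6) holds. Thus $d$ is an elementary trial function. As $\Omega(B)\subset\Omega$,

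$$Q^*\ge Q(d)\ge\frac{\tau G}{2\rho}=\frac G{C_1\kappa K^4s}.$$

It remains to show that $Q^*$ is finite. Let $d=\sum_ic_iN_i\in V(S\cup B)$ be any trial function, and put $z=\|d\|_{\Omega(B)}$. Let $\tilde d$ be the sum of those terms $c_iN_i$ for which $I_i$ meets $B$. It has the same jumps as $d$ on $B$, so $L(\tilde d)=L(d)$. By (10), $\|\tilde d\|^2\le\Lambda z^2$.

Suppose that $u\in S$ and $\tilde d[u]\ne0$. Since $w\ge2m$, every $I_i$ containing $u$ lies in $\Omega(B)$. The omitted B-splines belong to the fixed basis of $V(S)$. Hence (3) and (6) give $\tilde d[u]\ge-C(1+z)\mu(\{u\})$, with $C\ge1$ independent of $d$.

So $f+\tilde d/\{C(1+z)\}$ has non-negative jumps, and (4) gives

$$L(d)\le C(1+z)\Big\{\psi(\mu)-\inf_{\mathcal M_+}\psi+b\Lambda/2\Big\}.$$

Therefore $Q(d)=L(d)-bz^2/2$ is bounded above. ∎

### Proof of lemma 2

We begin with two properties of an SR iteration that starts from the fit $f$.

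First, the initial unrestricted minimizer $g$ satisfies $\Psi(g)<\Psi(f)$. Hence $0<L_f(g-f)=g[\theta^*]H(\theta^*)$. So $g[\theta^*]>0$, and the first move has positive length, as in lemma 2 of Groeneboom *et al.* (2008).

Second, each move, say from $g_0$ to $g_1$, heads for a minimizer over a space containing $g_0$ and does not pass it. Hence $L_{g_1}(g_0-g_1)\le0$, and by (4),

$$\Psi(g_0)-\Psi(g_1)\ge\tfrac a2\|g_0-g_1\|^2. \tag{16}$$

In particular, every iteration strictly decreases $\psi$. A stationary measure is determined by its support, so no support occurs twice.

Now consider a round starting at $\mu$, with support $S$, fit $f$ and trial function $d$. Put $A=S\cup B$ and $\Omega=\Omega(B)$. Since $Q(d)>0$ and the jumps of $d$ on $B$ are positive, $H$ is positive at some point of $B$. So the round has at least one iteration.

Every iteration of the round starts from a support that is contained in $A$ and has at least $|S|$ points. This support omits at most $q$ points of $A$. Its part outside $T$ can only shrink during the round, so that part takes at most $q+1$ values. Its part inside $T$ takes at most $(|T|+1)^q$ values, and $|T|\le q(2w+1)$. This proves the bound $k_0$.

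Suppose that the round is productive. Let it end with support $S'$, fit $f'$ and derivative function $H'$. Then $|S'|\ge|S|$, and $H'\le0$ on $T$. Put $\delta=\Psi(f)-\Psi(f')$ and $e=f-f'$. The round has at most $k_0$ insertions, hence at most $k_0$ deletions, and hence at most $2k_0$ moves. By (16) and the Cauchy–Schwarz inequality,

$$\|e\|^2\le4k_0\delta/a. \tag{17}$$

We have no information on the sign of $H'$ at deleted points outside $T$. The following truncation removes their influence.

Let $X=B\cup(A\setminus S')$, so that $|X|\le2q$. Use the basis of $V(A)$, and call two points of $X$ linked if some $I_i$ contains both. Let $X_0$ consist of $B$ and all points of $X$ joined to $B$ by a chain of links. Let $J=\{i:I_i\cap X_0\ne\emptyset\}$.

A shortest chain has at most $2q-1$ links, and each link spans at most $m$ places in the knot sequence. So each $I_i$ with $i\in J$ lies within $2qm=w$ places of a point of $B$. Consequently $I_i\subset\Omega$ for $i\in J$, and $X_0\subset T$.

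Write $h=d+e=\sum_ic_iN_i$, and put $\tilde h=\sum_{i\in J}c_iN_i$. Every $I_i$ that contains a point of $X_0$ has $i\in J$. No $I_i$ that contains a point of $X\setminus X_0$ has $i\in J$. Hence

$$\tilde h[\theta]=h[\theta]\ \text{ on }X_0,\qquad\tilde h[\theta]=0\ \text{ on }X\setminus X_0 .$$

Since $B\subset X_0$, formula (5) gives $L_f(\tilde h)=L_f(d)+L_f(e)$. Formula (5) at $f'$, together with (6) and $H'\le0$ on $T$, gives

$$L_{f'}(\tilde h)=\sum_{\theta\in X_0\setminus S'}\big(d[\theta]+\mu(\{\theta\})\big)H'(\theta)\le0 .$$

By (11) and (10), it follows that

$$L_f(d)+L_f(e)\le b\|e\|\,\|\tilde h\|\le b\Lambda^{1/2}\|e\|\big(\|d\|_\Omega+\|e\|\big).$$

By (4), $-L_f(e)\le\delta+\frac b2\|e\|^2$. Also $\Lambda^{1/2}\|e\|\,\|d\|_\Omega\le\frac12\|d\|_\Omega^2+\frac12\Lambda\|e\|^2$. Combining these bounds with (17), we obtain

$$Q(d)=L_f(d)-\tfrac b2\|d\|_\Omega^2\le\delta+2b\Lambda\|e\|^2\le(1+8k_0\Lambda\kappa)\,\delta\le C_2\kappa K^2\delta .\qquad∎$$

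### Proof of theorem 1

If the algorithm has stopped, the iterate is a minimizer by lemma 1, and both bounds hold. So suppose that it performs at least $k$ iterations.

Put $\gamma=(2C_1C_2\kappa^2K^6)^{-1}\le1$. By lemmas 1 and 2, a productive round from $\mu$ to $\mu'$ satisfies

$$\{\psi(\mu')-\psi(\nu)\}_+\le(1-\gamma/s)\{\psi(\mu)-\psi(\nu)\}_+ \tag{18}$$

for every $\nu\in\mathcal M_+$ with at most $s$ support points. No iteration increases $\psi$.

The first $k$ iterations contain the first $\ell=\lfloor k/k_0\rfloor$ rounds. Let $j$ of these be productive. A productive round enlarges the support by at most $q$ points, and every other round makes it smaller. The initial support is empty, so $qj-(\ell-j)\ge0$. Therefore

$$j\ge\frac\ell{q+1}\ge\frac k{(q+1)k_0}-\frac12. \tag{19}$$

Inequalities (18) and (19) give (8), because $e^{1/2}<2$.

For (ii), put $E=bM^2/2$, and let $\hat f$ be the fit of $\hat\mu$. The functional $L_{\hat f}$ vanishes on $V(\operatorname{supp}\hat\mu)$. So, by (4), every $\nu\in\mathcal M_+$ supported in $\operatorname{supp}\hat\mu$ satisfies

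$$\psi(\nu)-\psi(\hat\mu)\le\tfrac b2\|f_\nu-f_{\hat\mu}\|^2. \tag{20}$$

In particular, the initial error is at most $E$.

Let $r\ge1$ be an integer. Cut $\hat\mu$ at the points $i/r$ and at its quantiles of order $i/r$, splitting atoms where necessary. This gives at most $2r$ pieces of mass at most $M/r$. They are carried by intervals $[u_i,v_i]$ of length at most $1/r$, with $v_i\le u_{i+1}$.

By Carathéodory's theorem, each piece can be replaced by a positive measure on at most $m$ of its support points with the same moments of orders $0,\dots,m-1$. The replacement changes $f_{\hat\mu}$ only on $[u_i,v_i)$, and there by at most $Mr^{-m}$. By (20), the resulting measure $\nu_r$ satisfies

$$|\operatorname{supp}\nu_r|\le2mr,\qquad\psi(\nu_r)-\psi(\hat\mu)\le Er^{-2m}.$$

Suppose that the current error is at most $2Er^{-2m}=2^{2m+1}E(2r)^{-2m}$. Apply (18) with $\nu=\nu_{2r}$ and $s=4mr$. After $\lceil4m(2m+1)r/\gamma\rceil$ further productive rounds, the error is at most $2E(2r)^{-2m}$.

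Starting from $r=1$ and summing, we find that for each power of two $r$ the error is at most $2Er^{-2m}$ as soon as $j\ge8m(2m+1)r/\gamma$. Take the largest such $r$ and use (19). If there is no such $r$, then $\gamma k$ is bounded by a constant depending only on $m$, and we use the initial bound $E$. In both cases (9) follows. ∎

### Proof of proposition 1

(i) On an interval of length $l$, the squared $L^2$ distance from $x^m/m$ to the polynomials of degree less than $m$ is $cl^{2m+1}$, where $c>0$ depends only on $m$. If $\mu$ has at most $k$ support points, then $f_\mu$ has at most $k+1$ polynomial pieces. By Jensen's inequality, its squared distance from $x^m/m$ is at least $c(k+1)^{-2m}$. Take $\hat\mu$ uniform on a grid so fine that $\|f_{\hat\mu}-x^m/m\|\le\frac12c^{1/2}(k+1)^{-m}$, and use the triangle inequality.

(ii) Take $\Theta=\{1-\epsilon^i:1\le i\le s\}$, and scale the kernels to have norm one. Their Gram matrix tends to the identity as $\epsilon\downarrow0$. Choose $\epsilon$ so that its eigenvalues lie in $[2/3,4/3]$, and let $f_{\hat\mu}$ be the sum of the scaled kernels. Then $\psi(\hat\mu)=0$ and $\psi(0)\le2s/3$. A measure that omits at least $s/2$ points of $\Theta$ has $\psi(\mu)\ge s/6$. ∎

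### Proof of corollary 1

The bound on the number of iterations is (8) with $\nu=\hat\mu$, $\kappa=1$ and $K=\min(32r,4n)$.

Let the design be equidistant. An unrestricted minimization is a tridiagonal system in the B-spline basis, which can be set up and solved in $O(n)$ operations. The function $H$ is obtained from the residuals by two cumulative sums. It remains to carry out Step 2 in $O(n)$ operations. Here $q=2$.

For each $\theta\notin S$, maximizing the score over trial functions with $B=\{\theta\}$ is a quadratic program of bounded size, whose coefficients are available in closed form. Together these programs cost $O(n)$.

An elementary trial function $d$ with $B=\{\theta_1,\theta_2\}$ is a positive hat function, with feet $\theta_1<\theta_2$ and apex $u\in S$. There are two cases.

Suppose first that the two windows are disjoint. Let $d_1$ be obtained from $d$ by linear interpolation between the neighbours of $\theta_2$ in $S\cup\{0,1\}$. Define $d_2$ in the same way, using $\theta_1$. Then $d_i$ is a trial function with the single new knot $\theta_i$, and $Q(d)=Q(d_1)+Q(d_2)$. So the one-point search has already found a score of at least $Q(d)/2$.

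Suppose next that the windows meet. They then cover $[\theta_1,\theta_2]$, which contains fewer than $2w$ points of $S$. Let $z$ be the height of the hat and $l_i=|\theta_i-u|$. Condition (6) and the score become

$$z\Big(\frac1{l_1}+\frac1{l_2}\Big)\le\mu(\{u\}),\qquad Q(d)=z\sum_{i=1}^2\frac{H(\theta_i)}{l_i}-\frac{z^2}{2n}\sum_{i=1}^2\Big\{\frac{(n-1)l_i}3+\frac1{6(n-1)l_i}\Big\}.$$

Consider the $n_u$ design points that are separated from $u$ by fewer than $2w$ points of $S$. On each side of $u$, group those belonging to $\Theta\setminus S$ into dyadic classes according to their distance from $u$. In each class keep one point that maximizes $H(\theta)/|\theta-u|$.

Replace each foot of $d$ by the point kept from its class, and replace $z$ by $z/2$. Each $l_i$ changes by a factor of at most two. So the constraint still holds, and the displayed expression for the score is at least $Q(d)/2$. The score of the new hat is no smaller than this expression, because restricting the norm to the windows can only increase it.

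It therefore suffices to examine $O(\log^2n_u)$ pairs for each $u$, with the optimal $z$ given explicitly. This costs $O(n_u)$, including the selection of the kept points, and $\sum_un_u=O(n)$. The best trial function found has score at least $Q^*/2$. If no positive score is found, then $Q^*=0$. Conversely, a positive score forces $H(\theta)>0$ for some $\theta$, so the iterate is not optimal and $Q^*>0$ by lemma 1. ∎

### Proof of proposition 2

Rescaling the design and the criterion changes neither the SR iterations nor rule (1). So let $x_i=i$ and $\Psi(f)=\frac12|y-f|^2$, with the Euclidean norm and inner product of $\mathbb R^n$. A bar denotes the residual after projection on the affine vectors. Put

$$g_j(i)=(i-j)_+,\qquad u(i)=i^2/2,\qquad z=(0,\dots,0,1,-2,1),\qquad y=u+n^3z .$$

The vector $z$ is orthogonal to the affine vectors, and $\langle z,g_j\rangle=1_{\{j=n-1\}}$ for $2\le j\le n-1$. Also, $u-\sum_{j=2}^{n-1}g_j$ is affine.

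If $v$ is orthogonal to the affine vectors, then $j\mapsto\langle v,g_j\rangle$ vanishes at $0,1,n,n+1$ and has second difference $v(j)$ for $1\le j\le n$. For $2\le j\le n-1$ this gives

$$\langle\bar u,g_j\rangle=\frac{j(j-1)(n-j)(n+1-j)}{24},\qquad\langle\bar g_{n-1},g_j\rangle=\frac{j(j-1)(n-j)}{n(n+1)} .$$

The optimal weight for a single support point at $n-1$ is

$$\lambda=\frac{n^3+\langle\bar u,g_{n-1}\rangle}{|\bar g_{n-1}|^2}\ge n^3,$$

since $|\bar g_{n-1}|\le1$. At the measure with this weight, the derivative in a direction $j<n-1$ equals $\lambda\langle\bar g_{n-1},g_j\rangle-\langle\bar u,g_j\rangle$. By the two formulas above, this is non-negative. So this measure is $\hat\mu$, and

$$\psi(0)-\psi(\hat\mu)=\tfrac12\lambda^2|\bar g_{n-1}|^2\ge n^6/2. \tag{21}$$

Suppose that $n-1$ has not been selected in the first $k$ iterations. The current spline space is then orthogonal to $z$, so the fit $f_k$ is the projection of $u$ on that space. Put $v_k=u-f_k$. Then $|v_k|^2\le|u|^2\le n^5/4$, and

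$$\psi(0)-\psi(\mu^{(k)})=\tfrac12\big(|v_0|^2-|v_k|^2\big)\le n^5/8. \tag{22}$$

Moreover, $H(j)=\langle v_k,g_j\rangle+n^31_{\{j=n-1\}}$. Hence

$$H(n-1)\le2n^3,\qquad\sum_{j=2}^{n-1}H(j)\ge\langle v_k,u\rangle=|v_k|^2 .$$

The vector $f_k$ is affine on each of at most $k+1$ blocks of consecutive indices. On a block with $l$ points, the squared distance from $u$ to the affine vectors is $l(l^2-1)(l^2-4)/720\ge(l-2)_+^5/720$. If $k+1\le n^{1/4}/18$, Jensen's inequality therefore gives

$$\max_jH(j)\ge\frac{|v_k|^2}n\ge\frac{n^4}{23040\,(k+1)^4}>4n^3 .$$

So (1) excludes $n-1$ at the next iteration as well. By induction, (22) holds for all $k\le n^{1/4}/18$. Comparing it with (21) completes the proof. ∎
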